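# Sensors versus lag in adaptive polytopic estimation: a sharp threshold for generic invertible models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sensors are needed to estimate the state of a polytopic LPV system whose mixing parameters are unmeasured and may change arbitrarily at every sample. The models have $q\ge2$ vertices, $n\ge 2q+1$ states, vertex-dependent output matrices, and state matrices that are invertible throughout the polytope. The estimator may wait $L$ samples. If $q\ge4$ or $L\le n-3$, the least number of sensors for which almost every such model admits a robustly stable estimator is $2(q-1)+\lceil n/(L+2)\rceil$ for $L\ge1$, and $2q-3+\lceil n/2\rceil$ for $L=0$. In the remaining cases it is $2q-1$ or $2q$. The upper bounds are attained by a least-squares moving horizon estimator solved to global optimality. It converges exponentially, has linear disturbance gains, and needs no excitation condition. For almost every model, linear estimators need at least $(q-1)n$ sensors at any lag.

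## 1 Introduction

A polytopic linear parameter-varying (LPV) model describes a nonlinear plant as a time-varying convex combination of a few linear models. The mixing parameters often depend on the state or on unknown signals, so they cannot be measured. Deniz et al. (2019) proposed to estimate them together with the state by moving horizon estimation (MHE), using only the polytope and the outputs. Their proposal raises a prior question: when do these data suffice for *any* robustly stable estimator?

Earlier stability results can be grouped by what they assume: i) a known scheduling map (Kamaldar, 2026; Ji et al., 2026); ii) an approximate scheduling signal, whose error enters the bound (Heemels et al., 2010); iii) finitely many modes that can be distinguished after a delay (Alessandri et al., 2005); and iv) an incremental detectability inequality (Knüfer and Müller, 2023; Schiller et al., 2023). The last approach extends to constant parameters without excitation (Muntwiler et al., 2023) and to time-varying parameters (Schiller and Müller, 2024). It takes the inequality as a hypothesis, and does not say how many sensors make it true.

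Counting results belong to the theory of generic observability. This covers smooth autonomous systems (Aeyels, 1981; Takens, 1981), known inputs (Gauthier and Kupka, 1996; Ammar and Vivalda, 2005), constant parameters (Sontag, 2002), and one unknown function in continuous time, for which three outputs suffice (Busvelle and Gauthier, 2003). Martinelli (2022) gives a local test for systems with unknown inputs. Kech and Krahmer (2017) give sharp counts for static bilinear problems. We use the dimension-counting method of this literature, where bounds of the form "twice the number of unknowns plus one" are familiar. Its theorems do not apply here. A polytopic model has finitely many coefficients, which are reused at every sample, so the equations from different samples need not be independent.

The main contribution of this paper is the trade-off between sensors and estimation lag for generic invertible polytopic models with $n\ge2q+1$ (Theorem 1). It is exact except when $q\in\{2,3\}$ and $L\ge n-2$, where a gap of one sensor remains. Estimating the current state requires more than $n/2$ sensors. With enough lag and $q\ge4$, $2q-1$ sensors suffice whatever the state dimension. No detectability, excitation or rate bound is assumed. The results concern what the data determine: we do not give an efficient algorithm for the nonconvex MHE problem.

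Section 2 sets up the problem. Section 3 states and proves the results. Section 4 illustrates them, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and intervals of times consist of integers. The unit simplex of $\mathbb R^q$ is $\mathcal A$, and $m:=q-1$. The rank of an element of $\mathbb R^q\otimes\mathbb R^n$ is its rank as a $q\times n$ matrix.

A *model* is a tuple $\theta=(A_i,C_i)_{i=1}^q$ with $A_i\in\mathbb R^{n\times n}$ and $C_i\in\mathbb R^{p\times n}$. Put $A(\alpha)=\sum\alpha_iA_i$, $C(\alpha)=\sum\alpha_iC_i$ and
$$\mathbf A=[A_1\cdots A_q],\qquad \mathbf C=[C_1\cdots C_q],\qquad \mathbf E=[I_n\cdots I_n].$$
Thus $\mathbf A(\alpha\otimes x)=A(\alpha)x$. A property holds for *generic* $\theta$ if it holds outside a proper algebraic subset.

### 2.2 Problem statement

Consider
$$x_{k+1}=A(\alpha_k)x_k+w_k,\qquad y_k=C(\alpha_k)x_k+v_k,\qquad \alpha_k\in\mathcal A. \tag{1}$$
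The weights $\alpha_k$ are unknown and arbitrary. In particular, (1) covers nonlinear plants in which $\alpha_k$ is an unknown function of state and time.

**Assumption 1.** $A(\alpha)$ is invertible for every $\alpha\in\mathcal A$.

Such models form an open set $\Theta$. It contains, for example, Euler discretizations with a small sampling period.

**Definition 1.** An *estimator with lag $L$* is a sequence of maps $\hat x_k=\Phi_k(\bar x_0,y_0,\dots,y_{k+L})$, where $\bar x_0$ is a prior. It is *robustly asymptotically stable* (RAS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every prior and every solution of (1),
$$|\hat x_k-x_k|\le\beta(|\bar x_0-x_0|,k)+\gamma\Big(\max_{j\le k+L}(|w_j|+|v_j|)\Big).$$

### 2.3 Moving horizon formulation

Fix $N=4n$ and $\mu>0$, and set $\hat x_0=\bar x_0$. For $k\ge1$ let $k^-=\max(0,k-N)$ and solve
$$
\begin{aligned}
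\min\ \ &\Psi=\mu^2|\chi_{k^-}-\hat x_{k^-}|^2+\sum_{j=k^-}^{k+L-1}|\hat w_j|^2+\sum_{j=k^-}^{k+L}|\hat v_j|^2\\
\text{s.t.}\ \ &\chi_{j+1}=A(a_j)\chi_j+\hat w_j,\quad y_j=C(a_j)\chi_j+\hat v_j,\quad a_j\in\mathcal A .
\end{aligned}\tag{2}
$$
A global minimizer exists by coercivity and compactness of $\mathcal A$. Take any one, and put $\hat x_k=\chi_k$ and $\hat\alpha_{k-1}=a_{k-1}$.

## 3 Theoretical properties

Define
$$p^*(L)=2(q-1)+\begin{cases}\lceil n/2\rceil-1,&L=0,\\ \lceil n/(L+2)\rceil,&L\ge1.\end{cases}$$

**Theorem 1.** *Let $q\ge2$, $n\ge2q+1$ and $L\ge0$.*

*(a) Suppose that $p\ge p^*(L)$, and that $q\ge4$ or $p\ge2q$. For generic $\theta\in\Theta$, every $\rho\in(0,1)$ and every sufficiently small $\mu>0$, there is a constant $c$ such that estimator (2) satisfies*
$$|\hat x_k-x_k|+|x_{k-1}|\,|\hat\alpha_{k-1}-\alpha_{k-1}|\le c\rho^k|\bar x_0-x_0|+c\sum_{j=0}^{k+L}\rho^{k+L-j}(|w_j|+|v_j|) \tag{3}$$
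*for all $k\ge1$, all priors and all solutions of (1). In particular, it is RAS.*

*(b) If $1\le p<p^*(L)$, there is a nonempty open subset of $\Theta$ on which no estimator with lag $L$ is RAS.*

For $L\le n-3$ we have $p^*(L)\ge2q$, so the second condition in (a) is then automatic.

A failure of robust estimation gives, in the limit, an algebraic object that we call a chain. Sections 3.1–3.3 show that generic models have no long chains. Section 3.4 deduces (a), and Section 3.5 proves (b). Throughout, $d:=p-2m$.

### 3.1 Chains and dimension counts

**Definition 2.** A *chain* of length $\ell$ consists, for $k\in[0,\ell)$, of states $x_k,e_k\in\mathbb R^n$, weights $\alpha_k,\delta_k\in\mathbb R^q$ with coordinate sums $1$ and $0$, and numbers $t_k\in\{0,1\}$. Its *lifted vectors* are
$$z_k=\alpha_k\otimes x_k,\qquad \zeta_k=\delta_k\otimes x_k+(\alpha_k+t_k\delta_k)\otimes e_k .$$
We require $x_k\ne0$, $\zeta_k\ne0$, $\mathbf C\zeta_k=0$, and $x_k=\mathbf Az_{k-1}$ for $k\ge1$. Some times are marked as *restarts*, and there $e_k=0$. At every other time $k\ge1$ we require $e_k=\mathbf A\zeta_{k-1}$.

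A chain is *branching* if time $0$ is a restart. It is *regular* if it has no restarts, $t_k=t$ is constant, all $e_k\ne0$, and all $x_k+te_k\ne0$.

Write $\alpha_k'=\alpha_k+\delta_k$. A regular chain with $t=1$ is a pair of trajectories $(x,\alpha)$ and $(x+e,\alpha')$ with equal outputs. With $t=0$ it is a trajectory together with an invisible first-order variation. Restarts will record changes of scale.

**Counting rule.** All sets below are semialgebraic. We split them into finitely many pieces on which restarts, supports, ranks and the $t_k$ are fixed. For a set $\mathcal I$ of pairs (model, configuration), put
$$\operatorname{exc}=\dim\mathcal I-qn(n+p)-1 .$$
Multiplying all states by a common nonzero factor preserves $\mathcal I$, so its nonempty fibres over $\theta$ have dimension at least one. Hence *if $\operatorname{exc}<0$, the configuration does not occur for generic $\theta$* (see Bochnak et al., 1998, for semialgebraic dimension).

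We bound $\operatorname{exc}$ by the number of parameters of the configuration, minus the number of independent linear conditions on $\theta$, minus one. Prescribing $\mathbf A$ on a $j$-dimensional space gives $nj$ conditions. The equations $\mathbf C\zeta_k=0$ give $p\dim\operatorname{span}\{\zeta_k\}$ conditions. A state may be counted as a variable with its defining equation, or as a function of $\mathbf A$ and earlier data. We may also forget part of a configuration before counting.

For example, given $\mathbf A$, a chain is determined by its initial states and $2m\ell$ weight parameters. So if $\zeta_0,\dots,\zeta_{\ell-1}$ are independent, then generically
$$d\ell\le n-1\quad\text{(branching)},\qquad d\ell\le2n-1\quad\text{(regular)}. \tag{4}$$
The difficulty is to handle linear dependence.

**Relations.** For $\lambda=(b_k,c_k)_k$, write
$$\lambda(Z)=\sum_k(b_kz_k+c_k\zeta_k),\qquad\lambda(X)=\sum_k(b_kx_k+c_ke_k).$$
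A *relation* is a nonzero $\lambda$ with $\lambda(Z)=0$. It is *pure* if all $b_k=0$. The $i$th block of $\lambda(Z)=0$ reads $\lambda^i(X)=0$, where
$$\lambda^i_k=\big(b_k\alpha_{k,i}+c_k\delta_{k,i},\ c_k(\alpha_{k,i}+t_k\delta_{k,i})\big),\qquad\textstyle\sum_i\lambda^i=\lambda. \tag{5}$$
Let $U(\lambda)$ be the matrix with rows $\lambda^i$, after deleting the $e_k$-columns at restarts.

Fix $\lambda$. As the weights vary, the part of a row belonging to time $k$ ranges over a subspace $V_k$. Its dimension $s_k$ is $0$ if $\lambda_k=0$. It is $2$ if $k$ is not a restart and $c_k(t_kb_k-c_k)\ne0$. Otherwise it is $1$. Put $s=\sum s_k$. We use two facts.

* **(F1)** The first $m$ rows of $U(\lambda)$ range freely and independently over $\bigoplus V_k$, and the sum of all $q$ rows is fixed. If that sum is nonzero, the condition $\operatorname{rank}U(\lambda)=a$ has codimension $(q-a)(s-a)$ in the weights. Indeed, modulo the sum, it says that a free $m\times(s-1)$ matrix has rank $a-1$. The relation then imposes $an$ linear conditions on the states.
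* **(F2)** For given $(s_k)$, $\lambda$ has at most $s$ parameters, plus one for each restart. In a regular chain, a pure relation supported on $h$ times has $h$ parameters and $s=2h$. In either case one parameter is removed by scaling.

### 3.2 Branching chains

**Lemma 1.** *Let $d\ge1$. For generic $\theta$, every branching chain of length $\ell$ has independent lifted vectors and satisfies $d\ell\le n-1$ and $\mathbf A\zeta_{\ell-1}\ne0$. If $\ell\ge2$, then also $2d\le n-3$.*

**Proof.** Suppose that $[0,\ell)$ is the shortest initial interval carrying a relation.

Assume first that it carries a pure relation. If some $c_k\ne0$ at a time that is not a restart, applying $\mathbf E$ gives a nontrivial equation $\sum c_ke_k=0$. Otherwise $\sum c_k\delta_k\otimes x_k=0$ gives a nontrivial linear equation among the $x_k$. Either equation has at most $\ell-1$ projective parameters. Keeping it and forgetting the last weights gives
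$$\operatorname{exc}\le n-1-d(\ell-1)-n+(\ell-1)<0 .$$

Otherwise the $\zeta_k$ are independent, so $\ell\le n-1$ by (4). Let $\lambda$ be a relation and $a=\operatorname{rank}U(\lambda)\ge1$. If $a<q$, (F1) and (F2) give
$$\operatorname{exc}\le(1-a)n-1-d\ell+(s+\ell-1)-(s-a)\le(1-a)(n-1)-1<0 .$$
If $a=q$, then $\operatorname{exc}\le(1-q)n-1-d\ell+(2\ell-1)<0$.

This proves independence, and (4) gives $d\ell\le n-1$. The equation $\mathbf A\zeta_{\ell-1}=0$ would add $n$ independent conditions, giving $\operatorname{exc}\le-1-d\ell<0$.

Finally, $\zeta_1$ lies in the space
$$\{\delta\otimes A(\alpha_0)x_0+\beta\otimes A(\delta_0)x_0:\ \textstyle\sum_i\delta_i=0,\ \beta\in\mathbb R^q\},$$
of dimension at most $2m+1$. This space and the direction of $\zeta_0$ depend on the initial weights only through the line $\alpha_0+\mathbb R\delta_0$, which has $2m-2$ parameters. Keep only $x_0$, this line and the direction of $\zeta_1$. Then $\operatorname{exc}\le n-1+(2m-2)+2m-2p=n-3-2d$. ∎

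### 3.3 Regular chains

Deleting sensors preserves chains. Under the hypotheses of Theorem 1(a), we may therefore assume in this subsection that
$$d=2,\qquad\text{or}\qquad d=1\ \text{and}\ m\ge3. \tag{6}$$

Call a relation in a regular chain *flat* if $\operatorname{rank}U(\lambda)=1$, that is, $\lambda^i=\bar\alpha_i\lambda$ for some vector $\bar\alpha$. By (5), for $t=1$ this means
$$(b_k-c_k)(\alpha_k-\bar\alpha)=c_k(\alpha_k'-\bar\alpha)=0 .$$
For $t=0$ it means $\alpha_k=\bar\alpha$ on the support of $\lambda$, and $\alpha'_k=\bar\alpha$ wherever $c_k\ne0$. In both cases, *flatness says that $s$ specified vectors among the $\alpha_k,\alpha_k'$ coincide, $s_k$ of them from time $k$.* Moreover $s\ge2$, because $x_k\ne0$ and $x_k+te_k\ne0$.

**Lemma 2.** *For generic $\theta$ the following holds. Take a regular chain of length at least $\ell+2$ with no relation on $[0,\ell-1)$, and a relation $\lambda$ on $[0,\ell)$. If $\lambda$ is pure, or if $\zeta_0,\dots,\zeta_{\ell-1}$ are independent, then $\lambda$ is flat.*

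**Proof.** Suppose that $a=\operatorname{rank}U(\lambda)\ge2$. If the $\zeta_k$ are independent, then
$$\operatorname{exc}\le(2-a)n-2-d\ell+s-(q-a)(s-a).$$
For $a<q$ this is at most $(2-a)(n-1)-d\ell<0$. For $a=q$ it is at most $(2-q)n-2+(2-d)\ell$, which is negative by (4) and (6).

Now let $\lambda$ be pure and supported on $h$ times, so $2\le h\le\ell$. Discard the steps before its support. Then
$$\operatorname{exc}\le(2-a)n+2m-d(\ell-1)+h-2-(q-a)(2h-a).$$
For $a\ge3$ this is at most $-n+2m-1<0$. For $a=2$ it equals
$$2-d(\ell-1)-(h-2)(2m-3),$$
which is negative for $h\ge3$ by (6). It remains to exclude
$$\zeta_j=\kappa\zeta_0,\qquad j=\ell-1,\qquad dj\le2,$$
for which $\operatorname{exc}\le2-dj$. Put $S=\operatorname{span}(x_0,e_0)$. We use the following observation.

**(R)** If $\zeta_0$ has rank two, the rank-one elements of $\operatorname{span}(z_0,\zeta_0)$ are the nonzero multiples of $z_0$ and of $z_0+t\zeta_0$.

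*Case $j=1$.* Here $e_1=\kappa e_0$ and $e_2=\kappa^2e_0$. If $\zeta_0$ has rank one, then $\zeta_0=\beta\otimes e_0$ with $\sum\beta_i=1$. The conditions $\mathbf A\zeta_0=\kappa e_0$ and $\mathbf C\zeta_0=0$ alone give $\operatorname{exc}\le m-p<0$. So $\zeta_0$ has rank two, and $\operatorname{span}(x_1,e_1)=S$.

Suppose that $z_1\in\operatorname{span}(z_0,\zeta_0)$. For $t=1$, (R) forces $(z_1,z_1+\zeta_1)$ to equal $\kappa(z_0,z_0+\zeta_0)$ or $-\kappa(z_0+\zeta_0,z_0)$. Keeping only step $0$ and $\kappa$, which determine $x_1$ and $e_1$, gives $\operatorname{exc}\le-d$. For $t=0$, (R) gives $x_1=\kappa'x_0$. The extra parameter $\kappa'$ is offset by rescaling $(\delta_0,e_0)$ so that $|\delta_0|=1$, and again $\operatorname{exc}\le-d$.

Hence $z_0,\zeta_0,z_1$ are independent. The condition $x_2=\mathbf Az_1\in S$ would lower the excess by $n-2\ge3$, so $x_2\notin S$. Then $\zeta_2$ is not a multiple of $\zeta_0$, and including step $2$ gives $\operatorname{exc}\le2-2d$. This settles $d=2$.

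For $d=1$ the excess is now at most $0$. The condition $\delta_2=0$ would lower it by $m$, so $\delta_2\ne0$. Thus $\zeta_2\notin\mathbb R^q\otimes S$, and $\zeta_2$ is independent of $z_0,\zeta_0,z_1$. The condition $e_3=\mathbf A\zeta_2\in\mathbb Re_0$ would then lower the excess by $n-1$. Therefore $e_3\notin\mathbb Re_0=\mathbf E\operatorname{span}(\zeta_0,\zeta_2)$. So $\zeta_3$ is independent of $\zeta_0,\zeta_2$, and including step $3$ gives $\operatorname{exc}\le-1$.

*Case $j=2$, $d=1$.* The bound $\operatorname{exc}\le0$ was computed on the following family: $\alpha_0,\alpha_0',\alpha_2,\alpha_2'$ are collinear and not all equal, and the states satisfy the two equations given by $U(\lambda)$. This is a vector bundle over an irreducible variety, so every proper subvariety has negative excess. We may thus assume that $x_0,e_0,x_1,e_1$ are independent, that $\delta_0,\delta_1\ne0$, and that $\alpha_2\notin\{\alpha_0,\alpha_0'\}$.

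Since $z_2\in\mathbb R^q\otimes S$, (R) shows that $z_2$ is independent of $z_0,\zeta_0,z_1,\zeta_1$. As before, it follows that $x_3\notin\operatorname{span}(x_1,e_1)$. Now $e_3=\kappa e_1$. If $\zeta_3\in\operatorname{span}(\zeta_0,\zeta_1)$, applying $\mathbf E$ gives $\zeta_3=\kappa\zeta_1$. As $\zeta_1$ has rank two, this forces $x_3\in\operatorname{span}(x_1,e_1)$, a contradiction. Including step $3$ therefore gives $\operatorname{exc}\le-1$. ∎

**Lemma 3.** *For generic $\theta$ there is no regular chain of length $4n$.*

**Proof.** Suppose there is one. By (4), there is a least $\ell_1\le2n$ such that $[0,\ell_1)$ carries a relation $\lambda$. Choose it pure if possible. It is flat by Lemma 2. Let $k_0$ be its first time; its last time is $\ell_1-1$.

Let $\sigma$ shift coefficients one time forward. Let $r\ge1$ be maximal such that $\lambda,\dots,\sigma^{r-1}\lambda$ are flat relations of the chain, and let $\mathcal S$ be their span.

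*Step 1: the cost of the shifts.* For $1\le j\le r$, suppose the first $j$ shifts touch $\tau_j$ times and impose $J_j$ independent equalities between weight vectors. Each equality removes $m$ parameters.

If $\lambda$ is pure and supported on $h$ times, put $\nu=h$ and $g_j=j$. Otherwise put $\nu=s$ and $g_j=0$; in this case no nonzero combination of shifts is pure. Thus these shifts account for $g_j$ dependencies among the $\zeta_k$. Define
$$G_j=mJ_j-(\nu-1)-pg_j .$$
We claim that
$$G_j\ge-g_j-1\quad(d=2),\qquad G_j\ge\tau_j-g_j\ge0\quad(d=1). \tag{7}$$

If $\lambda$ is not pure, then $J_j\ge s-1$. Also $2J_j\ge\tau_j$, since every weight vector involved is equated to another. Hence $G_j\ge(m-1)J_j$, which gives (7).

Let $\lambda$ be pure. Then $\delta_k=0$ at every touched time. We show that $\delta_{k_*}\ne0$ for some $k_0<k_*<\ell_1-1$. Otherwise $\zeta_k=\alpha_k\otimes e_k$ on $[k_0,\ell_1)$. Keep only these $e_k$, the $\alpha_k$ before the last one, and $\lambda$, which satisfies $\lambda(X)=0$. This gives
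$$\operatorname{exc}\le-1+(m+1-p)(\ell_1-1-k_0)<0 .$$

The time $k_*$ is untouched. So the first times of all $r$ shifts precede $k_*$, and their last times follow it. Consequently $r\le2n-2$ and $\tau_j\ge2j$.

The equalities $\alpha_k=\alpha_k'$ contribute $\tau_j$ to $J_j$. The first shift contributes $h-1$ more, and each later shift at least one more, since its last time is new. Thus $J_j\ge\tau_j+j+h-2$ and
$$G_j\ge m(\tau_j-j)-1-dj .$$
Together with $\tau_j-j\ge j\ge1$ and (6), this gives (7).

*Step 2: a second relation.* Suppose that all pure relations on $[0,k)$ lie in $\mathcal S$ and span a space of dimension $g$. By Step 1 they remove at least $2mg$ weight parameters. The count that gave (4) now gives
$$k-g\le2n-1. \tag{8}$$
Since $g\le2n-2$, there is a least $\ell\le4n-2$ such that $[0,\ell)$ carries a relation $\lambda'\notin\mathcal S$. Choose it pure if possible.

Of the $r$ shifts, let $r_0$ lie in $[0,\ell-1)$ and $r_1\ge1$ lie in $[0,\ell)$. The lifted vectors on $[0,\ell-1)$ span a space of dimension $2(\ell-1)-r_0$. Put
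$$\mathcal X=\operatorname{span}(\lambda,\dots,\sigma^{r_0}\lambda).$$
This space has dimension $r_0+1$ and is supported in $[0,\ell)$. Applying $\mathbf E$ and $\mathbf A$ to the shifts shows that $\xi(X)=0$ for all $\xi\in\mathcal X$. Given these equations, the state parameters on $[0,\ell)$ exceed the conditions on $\mathbf A$ by $n$.

Let $a'$ be the dimension of the row space of $U(\lambda')$ modulo $\mathcal X$. We claim that $a'\ge1$, and that $\lambda'\notin\mathcal X$ if $\lambda'$ is pure. If either claim fails, then $\lambda'\in\mathcal X\setminus\mathcal S$. Hence $r_0=r$, and $\sigma^r\lambda$ is a relation ending at time $\ell-1$.

* If $a'=0$, the rows of $U(\sigma^r\lambda)$ lie in $\mathcal X$ and vanish before time $k_0+r$. They are therefore multiples of $\sigma^r\lambda$.
* If $\lambda'$ is pure, so is $\lambda$. The interval $[k_0+r,\ell-1)$ carries no relation, because nonzero elements of $\mathcal S$ start earlier. Lemma 2 then applies to the chain started at $k_0+r$.

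In both cases $\sigma^r\lambda$ is flat, contrary to the choice of $r$.

*Step 3: $\lambda'$ is pure.* Pure relations on $[0,\ell_1)$ are proportional, so $\ell>\ell_1$ and $r_0\ge1$. The equation $\lambda'(X)=0$ removes $n$ state parameters. Modulo scaling and pure shifts, $\lambda'$ has at most $\ell-1-g_{r_0}$ parameters. Forgetting the last weights and using (7),
$$\operatorname{exc}\le-1-d(\ell-1)-G_{r_0}+(\ell-1-g_{r_0})<0 .$$

*Step 4: $\lambda'$ is not pure.* Now all pure relations on $[0,\ell)$ lie in $\mathcal S$. Write $\tau,g,G$ for the values at $j=r_1$. Modulo scaling and the $r_1$ shifts, $\lambda'$ has at most $2\ell-r_1-1$ parameters. Hence
$$\operatorname{exc}\le(1-a')n-1-d\ell-G+(2\ell-r_1-1). \tag{9}$$
For $d=2$ this is negative by (7). For $d=1$ and $a'\ge m\ge3$ it is negative by (7) and (8).

Let $d=1$ and $a'<m$. Let $s''$ be the sum of the dimensions $s_k$ of $\lambda'$ over the untouched times. Then $\lambda'$ has at most $2\tau+s''-r_1-1$ parameters.

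Restrict all rows to the untouched times. The restriction of $\mathcal X$ is spanned by that of $\sigma^{r_0}\lambda$, so it has dimension at most one and depends only on $\lambda$. The weights at these times are unconstrained. Modulo that restriction, the first $m$ rows of $U(\lambda')$ therefore range freely over a space of dimension at least $s''-1$. They must have rank at most $a'<m$, a condition of codimension at least $s''-1-a'$. Thus (9) improves to
$$\operatorname{exc}\le(1-a')(n-1)-\ell-G+2\tau-r_1\le(\tau-\ell)+(g-r_1).$$
Both terms on the right are nonpositive. If $\lambda$ is pure, the first is negative because $k_*$ is untouched. Otherwise the second is negative. This excludes the last case. ∎

### 3.4 Robust stability

For two undisturbed trajectories $(x,\alpha)$ and $(x',\alpha')$ of (1), put
$$e_k=x_k'-x_k,\quad \delta_k=\alpha_k'-\alpha_k,\quad \zeta_k=\delta_k\otimes x_k+\alpha_k'\otimes e_k,\quad Y_K=\max_{k\le K}|y'_k-y_k|.$$
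Then $e_k=\mathbf E\zeta_k$, $e_{k+1}=\mathbf A\zeta_k$ and $y_k'-y_k=\mathbf C\zeta_k$. In particular,
$$|e_k|+|e_{k+1}|+|x_k||\delta_k|\le c|\zeta_k|. \tag{10}$$
In this subsection $c$ denotes constants that do not depend on the trajectories.

**Lemma 4.** *Under the hypotheses of Theorem 1(a), for generic $\theta\in\Theta$ and every $\varepsilon>0$, there are $c$ and $c_\varepsilon$ such that all such pairs satisfy*
$$|\zeta_0|\le c\,(|e_0|+Y_{L+1}), \tag{11}$$
$$|e_N|\le\varepsilon|e_0|+c_\varepsilon Y_{N+L}. \tag{12}$$

**Proof.** We argue by contradiction along a sequence of pairs, passing freely to subsequences. By symmetry and scaling, assume $|x_0'|\le|x_0|=1$. On a fixed window all states are bounded. By Assumption 1, $|x_k|$ is bounded away from zero.

Call a positive sequence $\varsigma$ a *scale* if it is constantly $1$ (type $t=1$) or tends to $0$ (type $t=0$). Every bounded positive sequence has a subsequence comparable to a scale. If $|\zeta_k|$ is comparable to $\varsigma$, then by (10) we may take a limit of
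$$(x_k,\ \alpha_k,\ e_k/\varsigma,\ \delta_k/\varsigma,\ \zeta_k/\varsigma).$$
The limit has the form in Definition 2, with $t_k$ the type of $\varsigma$ and with $x_k\ne0$, $\zeta_k\ne0$.

Suppose (11) fails, so that $|e_0|+Y_{L+1}=o(|\zeta_0|)$. A scale $\varsigma_0$ comparable to $|\zeta_0|$ gives a branching chain of length one. Assume that steps $0,\dots,k$ have been built, where $k\le L$ and $\varsigma_0=O(\varsigma_k)$. By Lemma 1, the limit of $\mathbf A\zeta_k/\varsigma_k$ is nonzero. Hence $|\zeta_{k+1}|/\varsigma_k$ is bounded away from zero.

If this ratio is bounded, keep the same scale. If it tends to infinity, choose $\varsigma_{k+1}$ comparable to $|\zeta_{k+1}|$. Then $e_{k+1}/\varsigma_{k+1}\to0$, and we mark a restart. In both cases $\mathbf C\zeta_{k+1}/\varsigma_{k+1}\to0$, so the chain extends.

We obtain a branching chain of length $L+2$. But $p\ge p^*(L)$ means $d(L+2)\ge n$ for $L\ge1$, and $2d\ge n-2$ for $L=0$. This contradicts Lemma 1.

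Suppose next that (12) fails. Then $|e_0|=O(|e_N|)$ and $Y_{N+L}=o(|e_N|)$. Applying (10) and (11) at each time $k<N$ gives
$$|e_{k+1}|=O(|\zeta_k|),\qquad|\zeta_k|=O(|e_k|)+o(|e_N|).$$
So all $|e_k|$ and $|\zeta_k|$ with $k<N$ are comparable to $|e_N|$. A single scale gives a chain of length $N$ without restarts and with all $e_k\ne0$.

This chain is regular unless $t=1$ and some $x_k+e_k=0$. In that case the second trajectory vanishes identically by Assumption 1, so $C(\alpha_k)x_k=0$ for all $k<N$. Taking instead $e_k=x_k$ and $\delta_k=0$ gives a regular chain. Either way Lemma 3 is contradicted. ∎

**Proof of Theorem 1(a).** We use the standard comparison with the true trajectory, as in Schiller et al. (2023). Put $D_k=|\hat x_k-x_k|$ and $\Omega_k=\sum_{j=k^-}^{k+L}(|w_j|+|v_j|)$. The true trajectory is feasible in (2), so the optimal cost satisfies $\sqrt\Psi\le\mu D_{k^-}+\Omega_k$.

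Replace the true and fitted trajectories by undisturbed ones with the same weights and the same states at time $k^-$. On the window, this changes their states and outputs by at most $c\Omega_k$ and $c\sqrt\Psi$, respectively. The resulting pair has initial difference at most $2D_{k^-}+\Omega_k/\mu$. Its output difference is at most $c(\mu D_{k^-}+\Omega_k)$, with $c$ independent of $\mu$.

For $k\ge N$, (12) therefore gives
$$D_k\le(2\varepsilon+c'_\varepsilon\mu)D_{k-N}+(\varepsilon/\mu+c'_\varepsilon)\Omega_k ,$$
where $c_\varepsilon'$ is independent of $\mu$. Choose $\varepsilon=\rho^N/4$ and $\mu\le\rho^N/(2c_\varepsilon')$. With constants now depending on $\mu$,
$$D_k\le\rho^ND_{k-N}+c\,\Omega_k\qquad(k\ge N). \tag{13}$$
For every $k\ge1$, applying (10) and (11) successively at times $k^-,\dots,k-1$ gives
$$D_k+|x_{k-1}||\hat\alpha_{k-1}-\alpha_{k-1}|\le c\,(D_{k^-}+\Omega_k). \tag{14}$$
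Use (14) for $k<N$ and iterate (13). This bounds $D_k$ by the right side of (3). Substituting that bound into (14) proves (3). ∎

**Remark 1.** By (3), vanishing disturbances give $\hat x_k-x_k\to0$. They also give $\hat\alpha_k-\alpha_k\to0$ whenever $|x_k|$ stays away from zero, however fast the weights move.

### 3.5 Sharpness

**Proof of Theorem 1(b).** We find an open set of models having two undisturbed trajectories with
$$x_0=x_0',\qquad x_1\ne x_1',\qquad y_k=y_k'\quad(0\le k\le L+1). \tag{15}$$
With the prior $\bar x_0=x_0$, an RAS estimator would have to return both $x_1$ and $x_1'$.

Deleting sensors is an open map that preserves (15), so assume $p=p^*(L)-1$. Then $d\ge0$, and $n\ge2q+1\ge5$ gives
$$d(L+2)\le n-1,\qquad2d\le n-3,\qquad d+m-1\le n-3 .$$

Choose affine coordinates $(\psi,\pi)\in\mathbb R\times\mathbb R^{m-1}$ for the weights, with $(0,0)$ and $(1,0)$ interior to $\mathcal A$. A model is then a pair of affine matrix functions of $(\psi,\pi)$. Let $f_0,\dots,f_{n-1}$ be a basis of $\mathbb R^n$. Consider the reference pair with all $\pi$-coordinates zero and
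$$x_0=x_0'=f_0,\ \ \psi_0=1,\ \ \psi_0'=0;\qquad x_k=f_1,\ \ x_k'=f_2,\ \ \psi_k=0,\ \ \psi_k'=1\quad(k\ge1).$$
The models for which both are trajectories with zero output form an affine space $\mathcal M$. Let $\mathcal J(\theta)$ be the derivative of $(y_k-y_k')_{k\le L+1}$ at this pair, with respect to the common initial state and all the weights.

It suffices to find one model of $\mathcal M$ in $\Theta$ and one with $\mathcal J$ onto. Indeed, the minors of $\mathcal J$ are polynomial on the line joining them, so some model on that line has both properties. The implicit function theorem then gives (15) for all nearby models.

*A model in $\Theta$.* Take $C=0$. Let $A(\psi,\pi)$ fix $f_5,\dots,f_{n-1}$ and map
$$f_0\mapsto\psi f_1+(1-\psi)f_2,\quad f_1\mapsto f_1+\psi f_3,\quad f_2\mapsto f_2+(1-\psi)f_4,\quad f_3\mapsto f_3-f_4,\quad f_4\mapsto f_0 .$$
Its determinant is $\pm(\psi^2+(1-\psi)^2)\ne0$.

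*A model with $\mathcal J$ onto.* Write $x=uf_0+af_1+bf_2+\omega$, where $\omega\in\mathbb R^{n-3}$ has coordinates numbered $0,\dots,n-4$. Let $H$ extract the first $d$ coordinates of $\omega$, and $M$ the next $m-1$. Let $(F\omega)_i=\omega_{i+d}$, with missing coordinates read as zero. Let $\eta_1,\eta_2$ be the unit vectors with indices $n-3-2d$ and $n-2-2d$. If $d=0$, take $\eta_1=\eta_2=0$. Define
$$
\begin{aligned}
A(\psi,\pi)x&=(a+\psi u)f_1+(b+(1-\psi)u)f_2+F(\omega+uM^{\mathsf T}\pi)+\psi a\,\eta_1+(1-\psi)b\,\eta_2,\\
C(\psi,\pi)x&=\big(\psi a,\ (1-\psi)b,\ (a+u)\pi,\ b\pi+(1-\psi)M\omega,\ (1-\psi)H\omega\big).
\end{aligned}
$$
This model lies in $\mathcal M$. Denote variations by dots and take $\dot u_0=0$. The variations of $y_k-y_k'$ are
$$\big(\dot a_0,\ -\dot b_0,\ \dot\pi_0-\dot\pi_0',\ -M\dot\omega_0,\ -H\dot\omega_0\big)\qquad(k=0),$$
$$\big(\dot\psi_k-\dot a_k',\ \dot b_k+\dot\psi_k',\ \dot\pi_k,\ M\dot\omega_k-\dot\pi_k',\ H\dot\omega_k\big)\qquad(k\ge1).$$
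The first $2m$ components can be assigned freely, one time after another. This settles $d=0$. For $d\ge1$, set them all to zero. We must show that the vectors $H\dot\omega_k$ can still be assigned freely.

The quantities $\tilde\omega=\dot\omega_0+M^{\mathsf T}\dot\pi_0$, $\dot\psi_0$ and $\dot\psi_0'$ remain arbitrary. For $k\ge1$ we have $\dot b_k=-\dot\psi_0$ and $\dot\psi_k=\dot a_k'=\dot\psi_0'$. Hence
$$H\dot\omega_0=H\tilde\omega,\qquad\dot\omega_1=F\tilde\omega,\qquad\dot\omega_{k+1}=F\dot\omega_k+\dot\psi_0'\eta_1-\dot\psi_0\eta_2\quad(k\ge1).$$
List the entries of $H\dot\omega_0,H\dot\omega_1,\dots$ in order. The first $n-3$ are the coordinates of $\tilde\omega$. The next is $\dot\psi_0'$. The one after it is $-\dot\psi_0$ if $d\ge2$, and $\dot\psi_0'-\dot\psi_0$ if $d=1$. So the first $n-1$ entries are arbitrary. Since $d(L+2)\le n-1$, $\mathcal J$ is onto. ∎

### 3.6 Linear estimators

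Call an estimator *linear* if each $\Phi_k$ is linear. This includes robust Kalman filters and smoothers whose gains do not depend on the data.

**Theorem 2.** *Let $p<(q-1)n$. For generic $\theta\in\Theta$, no linear estimator is RAS, whatever its lag.*

**Proof.** Let $\mathcal Z$ be the space of sequences $(z_0,\dots,z_{L+1})$ with $\mathbf Ez_{k+1}=\mathbf Az_k$. It is spanned by the sequences $z_k=\alpha_k\otimes x_k$ of undisturbed trajectories. Indeed, their first entries span $\mathbb R^{qn}$. Also, two trajectories that agree before time $k\ge1$ have a difference that vanishes before $k$ and equals $\delta_k\otimes x_k$ at $k$. By Assumption 1, these last vectors span $\ker\mathbf E$.

An RAS estimator satisfies $\Phi_1(\mathbf Ez_0,\mathbf Cz_0,\dots,\mathbf Cz_{L+1})=\mathbf Az_0$ on trajectories. If it is linear, this holds on all of $\mathcal Z$. Generically, the map $z\mapsto(\mathbf Ez,\mathbf Cz)$ is onto and its kernel contains some $z_0$ with $\mathbf Az_0\ne0$. Extend this $z_0$ to an element of $\mathcal Z$ with all $\mathbf Cz_k=0$. Then $\Phi_1(0)\ne0$, a contradiction. ∎

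## 4 Examples and results

### 4.1 Trading sensors for lag

For $n=40$ states and $q=4$ vertices, Theorem 1 gives the following exact thresholds.

| Lag $L$ | 0 | 1 | 3 | 8 | 18 | $\ge38$ |
|---|---|---|---|---|---|---|
| Sensors $p^*(L)$ | 25 | 20 | 14 | 10 | 8 | 7 |

By Theorem 2, a linear estimator generically needs at least $120$ sensors at every lag.

### 4.2 Stable and unstable plants

Take a model from the open set in Theorem 1(b). Multiplying all $A_i$ by a common positive factor preserves (15).

With a small factor, every $A(\alpha)$ is a contraction. Each weight sequence then defines an incrementally input/output-to-state stable (i-IOSS) plant, yet no estimator with lag $L$ is RAS over the polytope. Robust stability over the polytope therefore cannot follow from i-IOSS of the plant alone, which is the detectability hypothesis in Theorem 2 of Deniz et al. (2019).

With a large factor, every $A(\alpha)$ at least doubles lengths. By Assumption 1, we can prepend $k-1$ common steps to the pair (15). The two trajectories then start at the same point and have equal outputs through time $k+L$, while $|x_k-x_k'|\ge c\,2^k|x_0|$ for some $c>0$. The worst-case error of every estimator with lag $L$ thus grows exponentially, even with an exact prior and no noise.

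## 5 Conclusions

For generic invertible polytopic models with $n\ge2q+1$, robust estimation with unmeasured weights is governed by a sensor count. Each free weight costs two sensors, and the state costs about $n/(L+2)$ more. When $q\ge4$ or $L\le n-3$, least-squares MHE attains the threshold with exponential convergence and linear gains. Below the threshold, every estimator fails on an open set of models.

We have not decided whether $2q-1$ sensors suffice when $q\in\{2,3\}$ and $L\ge n-2$. The constants in (3) depend on the model and are not explicit. Structured families, such as those with a common output matrix, need a separate count, and the efficient solution of (2) remains a separate problem.
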